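# Strategyproof Medians on a Circle, and the Networks That Admit Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the median mechanism for facility location survives on networks with cycles. For an odd number of agents, a median is a point from which no majority wants to take a small step, or equivalently a local minimum of the social cost. On a circle, no deterministic strategyproof mechanism for three or more agents always selects a median. We show that for every odd $n$ a randomized mechanism does, and is strategyproof in expectation: start at a uniformly random point and follow the majority. It is exactly optimal whenever a Condorcet point exists, and its social cost never exceeds that of the Proportional Circle Distance (PCD) mechanism.

Our main result is that, for every odd $n\ge5$, a network admits a strategyproof mechanism that always selects a median if and only if it is a cactus. We also show that for every $n\ge5$ there is a network on which no strategyproof mechanism always selects a point reported by $n-2$ agents. For three agents we give a strategyproof median mechanism with approximation ratio at most $6-2\sqrt6\approx1.101$ on every cactus.

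## 1 Introduction

### 1.1 Setting

A group of $n$ agents must place one facility on a network. Each agent has a private location and pays her distance to the facility. A mechanism turns the reported locations into a lottery over points. It is *strategyproof* if no agent can reduce her expected distance by lying. The *social cost* is the sum of the agents' distances.

On a line the median solves this problem completely. It is strategyproof, it minimizes the social cost, and it is a *Condorcet point*: no majority strictly prefers any other point.

On a general network a Condorcet point may not exist, and already on a circle the optimum cannot always be selected truthfully. For odd $n$, however, the local versions of these two goals coincide. A point is a local minimum of the social cost exactly when no majority wants to take a small step away from it. We call such a point a *median*, and one always exists. We ask which networks have a strategyproof mechanism that always selects a median.

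### 1.2 Current Knowledge

The theory of the median on a line is due to Black (1948) and Moulin (1980). Schummer and Vohra (2002) extended it to trees. They also proved that a deterministic onto strategyproof mechanism is dictatorial on instances confined to a cycle. So for odd $n\ge3$, deterministic strategyproof median mechanisms exist exactly on trees.

Work on randomized mechanisms has therefore aimed at approximation.

- Random Dictator has ratio $2-2/n$ on every network (Alon et al., 2009).
- Meir (2019) introduced PCD for odd $n$ on a circle, and the Proportional Distance (PD) mechanism for three agents in any metric space. He asked whether PD extends to more agents, and whether some graphs are inherently harder than circles.
- Farjoun (2025) proved that PCD has ratio $7-4\sqrt2$ for five agents.
- Rogowski and Dziubiński (2025) obtained $7/4$ on a circle for odd $n$, and Chan, Lin and Wang (2026) obtained $3/2$ for all $n\ge3$.
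- For three agents on a circle, Rogowski and Dziubiński (2026) certify by computer that the best ratio lies in $[1.0591,\,1.10747]$. They also report an upper bound of about $1.0723$ in floating-point arithmetic.

Our starting point is a pair of observations of Farjoun. Some optimal agent on a circle has half of the other agents on each side. Also, when three of five agents coincide, PCD selects their location. In general, however, PCD and Random Dictator both select points that are not medians, even when all agents lie in a short arc.

Without incentives, Condorcet points on networks were studied by Hansen and Thisse (1981), and their optimality on cacti by Labbé (1985). The equivalence of local voting solutions and local optima is due to Hansen, Thisse and Wendell (1986).

With incentives, the closest results we know concern abstract voting. Benoît (2002) showed that near-unanimity conflicts with strategyproofness on rich domains of preferences over lotteries. A rule of Potthoff is strategyproof and Condorcet-consistent for three alternatives with equally spaced utilities (see Lederer, 2025).

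### 1.3 Contribution and Method

We show that, for odd $n\ge5$, randomization moves the boundary for strategyproof medians from trees to cacti, and no further. A *cactus* is a network in which any two distinct cycles share at most one point. Table 1 summarizes the results.

| Requirement, with strategyproofness | Known | This paper |
|---|---|---|
| Always select a median, odd $n\ge5$ | possible on trees | possible exactly on cacti\* |
| Select a Condorcet point when one exists, odd $n$ | possible on trees | possible on all cacti\*; impossible on some network if $n\ge5$\* |
| Select a point reported by a majority, on every network | possible for $n\le4$ (from PD) | impossible for every $n\ge5$\* |
| Certified ratio for $n=3$ | $1.10747$ on a circle | $6-2\sqrt6\approx1.10102$ on every cactus\* |

*Table 1: Randomized mechanisms. An asterisk indicates a result proved here.*

The positive result rests on a mechanism we call *Majority Descent* (MD). An agent can create, move and destroy local minima by lying, so it is not obvious that local search can be truthful. We prove that her expected cost is a signed sum of squared arc lengths, and that a lie can only increase this sum.

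MD is optimal on every instance with a Condorcet point. Its ratio also tends to 1 for large samples from a symmetric, strictly unimodal density. It does not improve the worst-case ratio for large $n$ (see Section 4).

The formula for the cost depends on the identity $d(x,\theta)+d(x,\theta^*)=\text{const}$, where $\theta^*$ is the antipode of $\theta$. For the negative result we show that this identity fails on some cycle of every non-cactus network, and we turn the failure into a manipulation.

## 2 Preliminaries

A *network* $(X,d)$ consists of all points on the edges of a finite connected graph with positive edge lengths, with the shortest-path distance. An instance is $\mathbf x=(x_1,\dots,x_n)\in X^n$. A mechanism $g$ assigns to each instance a probability distribution on $X$. It is *strategyproof* if for all $\mathbf x$, $i$ and $x_i'$,

$$\mathbb E_{y\sim g(\mathbf x)}\,d(x_i,y)\ \le\ \mathbb E_{y\sim g(\mathbf x_{-i},x_i')}\,d(x_i,y).$$

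We write $SC(\mathbf x,y)=\sum_i d(x_i,y)$ and extend it to lotteries by expectation. Let $OPT(\mathbf x)=\min_y SC(\mathbf x,y)$. The approximation ratio $\gamma(g)$ is the least $\gamma$ such that $SC(\mathbf x,g(\mathbf x))\le\gamma\, OPT(\mathbf x)$ for all $\mathbf x$.

A *majority* is a set of more than $n/2$ agents. A *direction* at $y$ is a way of leaving $y$ along an edge. An agent *supports* a direction at $y$ if some shortest path from $y$ to her location starts in that direction. An agent may support several directions, and an agent located at $y$ supports none.

A point $y$ is a **median** if no direction at $y$ is supported by a majority. It is a **Condorcet point** if there is no point that is strictly closer than $y$ to each member of a majority. A **median mechanism** selects a median of the reports with probability 1.

**Except in Section 3.6 and its proof, $n=2k+1$ is odd.**

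## 3 Results

### 3.1 Median Characterization

We begin with three lemmas, which are proved in the Appendix. The first two are standard (see Hansen, Thisse and Wendell, 1986, and Lu et al., 2010).

**Lemma 1.**
*(a) The medians are exactly the local minima of $SC(\mathbf x,\cdot)$. Optimal locations and Condorcet points are medians.*
*(b) Every median is an agent's location or a vertex of degree at least three.*
*(c) If a majority is located at $y$, then $y$ is the only median.*

**Lemma 2.** *In a strategyproof mechanism, agents who share a location cannot reduce their expected cost by misreporting together.*

Call a cycle *isometric* if distances measured along it agree with $d$. We write $\theta^*$ for the antipode of $\theta$ on a cycle.

**Lemma 3.** *If $X$ is not a cactus, there are an isometric cycle $C$ and a point $p\notin C$ such that $d(p,\theta)+d(p,\theta^*)$ is not constant over $\theta\in C$.*

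Our goal is the following theorem.

**Theorem 4.** *Let $n\ge5$ be odd. A network admits a strategyproof median mechanism for $n$ agents if and only if it is a cactus. On a cactus such a mechanism exists for every odd $n$, and it can be chosen to select the Condorcet point whenever there is one.*

Section 3.2 treats the circle, and Section 3.3 passes to cacti. Section 3.4 bounds the social cost of the resulting mechanism. Section 3.5 proves the converse.

### 3.2 Majority Descent on a Circle

Let $X=\mathbb R/\mathbb Z$, so that $\theta^*=\theta+\frac12$. Call $\theta$ *generic* if it is neither a report nor the antipode of a report. For generic $\theta$, set $\sigma(\theta)=+1$ if a majority lies in $(\theta,\theta+\frac12)$, and $\sigma(\theta)=-1$ otherwise. Thus $\sigma(\theta)$ is the direction that the majority supports at $\theta$. Since $n$ is odd,

$$\sigma(\theta^*)=-\sigma(\theta).\tag{1}$$

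The sign changes of $\sigma$ divide the circle into finitely many open arcs, which we call *slopes*. By (1), each has length at most $\frac12$. The *foot* $m_I$ of a slope $I$ is the endpoint toward which $\sigma$ points, and its *top* $u_I$ is the other endpoint. The social cost strictly decreases from top to foot, so the feet are exactly the medians.

**The MD mechanism.** *Draw $\theta$ uniformly from the circle, and place the facility at the foot of the slope containing $\theta$.*

For a finite union $U$ of open intervals, let $\Phi(U)$ be the sum of the squared lengths of its components. Since $(\sum_j\lambda_j)^2\ge\sum_j\lambda_j^2$ for nonnegative $\lambda_j$,

$$U\subseteq U'\ \Longrightarrow\ \Phi(U)\le\Phi(U').\tag{2}$$

**Lemma 5.** *Fix the reports and any point $x$. Let $W$ be the part of the semicircle $(x,x+\frac12)$ covered by slopes with $\sigma=+1$, and let $T$ be the part covered by slopes with $\sigma=-1$. The expected distance from $x$ to the facility under MD is*

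$$\tfrac14+\Phi(W)-\Phi(T).$$

*Proof.* Take $x=0$. The expected distance is $\sum_I|I|\,d(0,m_I)$. By (1), the slopes come in antipodal pairs $\{I,I^*\}$, and the foot of $I^*$ is $u_I^*$. We have $d(0,u_I^*)=\frac12-d(0,u_I)$. The lengths $|I|$, counted once per pair, sum to $\frac12$. Hence the expected distance equals

$$\frac14+\sum_{\{I,I^*\}}|I|\,\big(d(0,m_I)-d(0,u_I)\big).$$

There are two kinds of pairs.

- One member $I$ lies inside $(0,\frac12)$. If $\sigma=+1$ on $I$, then $I$ is a component of $W$ and the term is $|I|^2$. Otherwise $I$ is a component of $T$ and the term is $-|I|^2$.
- One member is $I=(-s,t)$ with $s,t>0$. The pair meets $(0,\frac12)$ in the two intervals $(0,t)$ and $(\frac12-s,\frac12)$. If $\sigma=+1$ on $I$, the first is a component of $W$, the second is a component of $T$, and the term is $(s+t)(t-s)=t^2-s^2$. If $\sigma=-1$ on $I$, the roles and the sign are reversed.

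Summing the terms gives $\Phi(W)-\Phi(T)$. ∎

**Theorem 6.** *For every odd $n$, MD is a strategyproof median mechanism on the circle. If an instance has a Condorcet point, that point is its only median, so it is optimal and MD selects it with probability 1. This is the case whenever all agents lie in a closed semicircle.*

*Proof.* MD selects a foot, which is a median.

Consider an agent located at $0$. When truthful, she supports the negative direction at every $t\in(0,\frac12)$. Let $\sigma',W',T'$ correspond to a misreport of hers, with $W'$ and $T'$ still defined relative to $x=0$. Then $\sigma'(t)\ge\sigma(t)$ for all but finitely many $t\in(0,\frac12)$.

Consequently $\sigma'$ is positive, with no sign change, on each component of $W$. This gives $W\subseteq W'$, and in the same way $T'\subseteq T$. By Lemma 5 and (2), her expected cost has not decreased.

Now suppose that $0$ is a Condorcet point. For generic $t\in(0,\frac12)$, the agents strictly closer to $2t$ than to $0$ are those in $(t,t+\frac12)$. They are not a majority, so $\sigma(t)=-1$. By (1) there are just two slopes, and both have foot $0$. An optimal location is a median, so $0$ is optimal.

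Finally, suppose that all agents lie in a closed semicircle, and let $y$ be the middle one. The points strictly closer to some $z\ne y$ than to $y$ form an open semicircle that avoids $y$. This semicircle cannot contain agents from both sides of $y$, so it contains at most $k$ agents. Hence $y$ is a Condorcet point. ∎

### 3.3 Cactus Networks

**Theorem 7.** *Let $n$ be odd and let $g$ be a strategyproof median mechanism on the circle. Every cactus has a strategyproof median mechanism with ratio at most $\gamma(g)$ that selects the Condorcet point whenever there is one.*

*Proof.* The *blocks* of a cactus are its cycles and its bridges. For a block $B$, let $\pi_B(x)$ be the point of $B$ nearest to $x$. The blocks are glued along cut vertices in a tree-like way, which gives the following facts.

- Every path from $x$ to $B$ passes through $\pi_B(x)$, and $\pi_B$ is constant on every other block.
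- If $\pi_B(x)\ne\pi_B(y)$, every path from $x$ to $y$ passes through both projections.
- If distinct blocks $B,B'$ meet at $v$, then every $x$ has $\pi_B(x)=v$ or $\pi_{B'}(x)=v$.

Splitting a shortest path into blocks gives

$$d(x,y)=\sum_B d\big(\pi_B(x),\pi_B(y)\big).\tag{3}$$

*The mechanism.* Project the reports onto every block $B$. If $B$ is a bridge, let $y_B$ be the ordinary median of the projections. If $B$ is a cycle, draw $y_B$ using $g$, scaled to the length of $B$. Place the facility at the point $y$ with $\pi_B(y)=y_B$ for all $B$.

*This point exists and is unique.* Uniqueness follows from (3). If distinct blocks $B,B'$ meet at $v$, then in one of them a majority projects to $v$, because $n$ is odd. Lemma 1(c) then gives

$$y_B=v\quad\text{or}\quad y_{B'}=v.\tag{4}$$

Let $y$ minimize $\sum_B d(\pi_B(y),y_B)$. Suppose the sum is positive, and among the blocks with $\pi_B(y)\neq y_B$ let $B$ be nearest to $y$. If $y\in B$, replacing $y$ by $y_B$ reduces the sum, a contradiction.

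Otherwise let $v=\pi_B(y)$, and let $B'$ be the block containing the last segment of a shortest path from $y$ to $v$. This block is strictly nearer to $y$ than $B$ is, so $y_{B'}=\pi_{B'}(y)\ne v$. Since also $y_B\ne v$, this contradicts (4).

*Incentives and cost.* By (3), an agent's expected cost is the sum of her expected costs in the blocks. A misreport reduces none of them, so the mechanism is strategyproof.

The social cost splits into blocks in the same way. The selected point is a local minimum of each term, so it is a median. The expectation of each term is at most $\gamma(g)$ times the minimum of that term, and these minima sum to at most $OPT(\mathbf x)$.

*Condorcet points.* Let $z$ be a Condorcet point and $B$ a block. If $z\in B$, then $z$ is a Condorcet point of the projected instance. So $y_B=z$, by Theorem 6 for a cycle and by uniqueness of the median for a bridge.

If $z\notin B$, every agent who does not project to $v=\pi_B(z)$ is strictly closer to $v$ than to $z$. These agents are not a majority. Hence a majority projects to $v$, and $y_B=v$. In all cases $y_B=\pi_B(z)$, so the mechanism selects $z$. ∎

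### 3.4 Bounding the Social Cost

PCD selects each agent with probability equal to the length of her facing arc. This is the arc between the $k$-th and $(k+1)$-st agents after her. We show that PCD can be viewed as a descent that stops early.

**Theorem 8.** *For odd $n$ and every instance on the circle, $SC(\mathbf x,\mathrm{MD}(\mathbf x))\le SC(\mathbf x,\mathrm{PCD}(\mathbf x))$.*

*Proof.* For generic $\theta$, cut the circle at $\theta^*$ and let $\mu(\theta)$ be the location of the middle agent of the resulting segment. An agent is the middle one exactly when the cut lies in her facing arc. So for uniform $\theta$, the point $\mu(\theta)$ has the distribution of PCD.

By symmetry assume $\theta=0$ and $\sigma(0)=+1$. Then $\mu=\mu(0)\in(0,\frac12)$, and at least $k+1$ agents lie in $[\mu,\frac12)$. For every generic $t\in(0,\mu)$ these agents lie in $(t,t+\frac12)$, so $\sigma(t)=+1$. Thus $\mu$ lies between $\theta$ and the foot of its slope. The social cost at the foot is therefore at most that at $\mu$. ∎

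The gain can be substantial. With three equal clusters at $0,\frac14,\frac12$, Random Dictator has ratio $\frac43$ and PCD has ratio $\frac54$, while MD is optimal.

Farjoun (2025, Theorem 4) proved that $\gamma(\mathrm{PCD})=7-4\sqrt2$ for $n=5$. Theorems 6–8 therefore give the following.

**Corollary 1.** *Every cactus has a strategyproof median mechanism for five agents with ratio at most $7-4\sqrt2$.*

MD is also asymptotically optimal for populations with a clear center, even if they are spread over the whole circle.

**Theorem 9.** *Let $\nu$ be a distribution on the circle that is not a point mass. Suppose there is a point $y$ such that every open semicircle containing $y$ has $\nu$-measure greater than $\frac12$. If the agents are drawn independently from $\nu$, then almost surely $SC(\mathbf x,\mathrm{MD}(\mathbf x))/OPT(\mathbf x)\to1$ as $n\to\infty$ through odd values.*

The assumption holds for any density that is a strictly decreasing function of the distance from $y$. To see this, reflect the semicircle in its diameter.

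*Proof.* Take $y=0$ and fix $0<\varepsilon<\frac14$. The function $t\mapsto\nu((t-\frac12,t))$ is lower semicontinuous, so its minimum on $[\varepsilon,\frac12-\varepsilon]$ exceeds $\frac12$. By the Glivenko–Cantelli theorem, almost surely for all large $n$ we have $\sigma=-1$ on this interval. By (1), $\sigma=+1$ on the antipodal interval.

Any starting point farther than $\varepsilon$ from $\frac12$ then leads to a facility within $\varepsilon$ of $0$. Hence

$$SC(\mathbf x,\mathrm{MD}(\mathbf x))\le SC(\mathbf x,0)+2n\varepsilon.$$

Along a shortest arc from an optimal location to $0$, the social cost decreases except on a set of length at most $2\varepsilon$. Hence $SC(\mathbf x,0)\le OPT(\mathbf x)+2n\varepsilon$.

Finally, the 1-Lipschitz functions $SC(\mathbf x,\cdot)/n$ almost surely converge uniformly, so $OPT(\mathbf x)/n\to\min_z\mathbb E_{w\sim\nu}\,d(w,z)>0$. Letting $\varepsilon\to0$ completes the proof. ∎

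### 3.5 Main Result

Theorems 6 and 7 prove the positive part of Theorem 4. It remains to exclude every other network.

**Theorem 10.** *If $X$ is not a cactus and $n=2k+1\ge5$, then no median mechanism on $X$ is strategyproof.*

*Proof.* Take $C$ and $p$ from Lemma 3, and let $L$ be the length of $C$. The distance from any fixed point is piecewise linear along $C$, with derivative $\pm1$. Since $d(p,\theta)+d(p,\theta^*)$ is not constant, its two terms have the same derivative on some open arc.

We may therefore orient $C$ and choose a closed arc $J$, of positive length less than $L/2$, such that:

1. $d(p,\cdot)$ has derivative $-1$ on neighborhoods of $J$ and of $J^*$;
2. $J$ contains no vertex, and $d(v,\cdot)$ is affine on $J$ for every vertex $v$.

The second condition only requires avoiding finitely many points. By the first, an agent at $p$ supports the positive direction at every point of $J\cup J^*$.

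Choose the unit of length so that $J=[0,12]$. For $0\le a<12$ and $a\le z\le12$, let $\mathbf x(a,z)$ be the instance with

$$k\text{ agents at }a,\qquad k-1\text{ agents at }12,\qquad\text{one agent at }p,\qquad\text{one agent at }z^*.$$

*Every median of $\mathbf x(a,z)$ is $a$ or $12$.* By Lemma 1(b), we only need to exclude the vertices, $p$ and $z^*$.

Let $y$ be a vertex or $p$. Then $y\notin J$ and $d(y,\cdot)$ is affine on $J$. So one of the points $a$ and $12$ lies on a shortest path from $y$ to the other. The first direction of this path is supported by $2k-1$ agents, and $2k-1\ge k+1$ because $k\ge2$.

At $z^*$, the positive direction reaches $a$ after distance $L/2-(z-a)\le L/2$. Since $C$ is isometric, the $k$ agents at $a$ support this direction. So does the agent at $p$, which makes a majority.

*The last agent can choose between $a$ and $12$.* If she reports $a^*$, she supports the positive direction at $a$, together with the agents at $12$ and at $p$. These are $k+1$ agents, so the only median is $12$. If she reports $12^*$, she supports the negative direction at $12$, together with the $k$ agents at $a$. The only median is then $a$.

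Now let her true location be $7^*$. Her distance to $\theta\in J$ is $L/2-|\theta-7|$. A strategyproof median mechanism must therefore select, with probability 1, whichever of $a$ and $12$ is strictly farther from $7$. So it selects $12$ on $\mathbf x(4,7)$ and $0$ on $\mathbf x(0,7)$.

The $k$ agents at $4$ can thus reduce their cost from $8$ to $4$ by all reporting $0$. This contradicts Lemma 2. ∎

This completes the proof of Theorem 4.

### 3.6 Beyond Medians

In this section $n$ may be even or odd. One might hope to keep a much weaker property on general networks: if a majority reports the same point, that point is selected.

For three agents this is possible. PD selects each agent with probability proportional to the distance between the other two, and it is strategyproof in every metric space (Meir, 2019, Theorem 7). For four agents we can ignore one and run PD, and for fewer than three a dictator suffices. From five agents on, even two dissenters cannot always be overruled.

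**Theorem 11.** *For every $n\ge5$ there is a network on which no strategyproof mechanism has the following property: whenever at least $n-2$ agents report the same point, that point is selected with probability 1.*

A point reported by $n-2>n/2$ agents is the unique Condorcet point. So on this network no strategyproof mechanism selects a Condorcet point whenever one exists.

*Proof sketch.* We build a network with three central vertices, in which an agent's location encodes small differences in her distances to them. The assumed property forces the facility to lie near a center with probability close to 1. In the limit we obtain a monotone voting rule on three candidates in which a lone dissenter is powerless. An induction shows that every set of fewer than $n$ dissenters is then powerless, which is absurd. The full proof is in the Appendix. ∎

### 3.7 Three Agents

For three agents we can improve the worst case by weighting the medians differently. Let $L_i$ be the length of the arc facing agent $i$, and put $h_i=\frac12-L_i$.

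**The reciprocal mechanism.** *If the agents lie in a closed semicircle, select the middle one. Otherwise all $h_i$ are positive, and we select agent $i$ with probability $P_i=H/h_i$, where $H=(1/h_1+1/h_2+1/h_3)^{-1}$.*

**Theorem 12.** *For three agents on a circle, the reciprocal mechanism is a strategyproof median mechanism with ratio exactly $6-2\sqrt6$. Hence every cactus has a strategyproof median mechanism for three agents with at most this ratio.*

*Proof.* In the semicircle case the outcome is optimal by Theorem 6. Otherwise all three agents are medians, $h_1+h_2+h_3=\frac12$, and $d(x_i,x_j)=h_i+h_j$ for $i\neq j$. Since $P_jh_j=H$,

$$\sum_jP_j\,d(x_i,x_j)=h_i(1-P_i)+2H=h_i+H.\tag{5}$$

*Strategyproofness.* Fix $x_2$ and $x_3$. If they coincide, the outcome is constant. If they are antipodal, the outcome is agent 1's report. Otherwise let $A$ be the shorter arc between them.

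A report $x_1\in A$ is itself selected. On each of the two arcs between $A$ and $A^*$, the outcome is constantly $x_2$ or constantly $x_3$. The lottery $P$ is used in the interior of $A^*$, and it tends to these constant outcomes at the two ends. So the expected distance from any fixed point is continuous and piecewise smooth in $x_1$.

Let $w$ be agent 1's true location. We show that her cost does not decrease as $x_1$ moves away from $w$ along a shortest arc. This is clear outside $A^*$.

Inside $A^*$, label the agents so that $x_1$ moves away from $x_2$ at unit speed. Then $(h_1',h_2',h_3')=(0,1,-1)$, and

$$H'=P_2^2-P_3^2=(1-P_1)(P_2-P_3).$$

The derivative of her cost is $P_1+G(w)$, where $G(w)=\sum_jP_j'\,d(x_j,w)$. Differentiating (5) for $i=1,2,3$ gives

$$G(x_1)=-P_1(P_2-P_3),\qquad G(x_2)=(1-P_1)(1+P_2-P_3),\qquad G(x_3)=-(1-P_1)(1-P_2+P_3).$$

Also $G(w^*)=-G(w)$, because $\sum_jP_j'=0$.

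The point $w$ lies in the semicircle behind $x_1$. On that semicircle $G$ is piecewise linear, and its endpoints and breakpoints are $x_1,x_3^*,x_2,x_1^*$. At each of these four points $G\ge-P_1$. Hence the derivative is nonnegative.

*Ratio.* Outside the semicircle case let $h=\min_ih_i\le\frac16$. By (5) the social cost is $\frac12+3H$, and by Lemma 1 the optimum is $\frac12+h$. For fixed $h$, the value $H$ is largest when the other two $h_i$ are equal, and then $H=h(1-2h)/(1+6h)$. The ratio is therefore

$$1+\max_{0<h\le1/6}\ \frac{4h(1-6h)}{(1+6h)(1+2h)}.$$

The fraction is at most $\beta$ exactly when $(24+12\beta)h^2-(4-8\beta)h+\beta\ge0$. The discriminant is $16(\beta^2-10\beta+1)$. It vanishes at $\beta=5-2\sqrt6$, where the double root $h\approx0.063$ is admissible. So the ratio is $6-2\sqrt6$. The claim about cacti follows from Theorem 7. ∎

## 4 Discussion

A cycle rules out deterministic strategyproof medians, but it does not rule out randomized ones. For odd $n\ge5$, the obstacle for randomized mechanisms is exactly a pair of cycles sharing more than one point. In this sense every non-cactus network is harder than the circle, which gives a qualitative answer to Meir's question. Theorem 11 further shows that no extension of PD to five or more agents can keep both strategyproofness and the majority property on all networks.

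MD does not improve the best known worst-case ratio for $n\ge5$. It coincides with PCD on three clusters that do not lie in a closed semicircle, provided none of them is a majority. The bad instances for PCD found by Meir and Farjoun are limits of such instances, so the worst-case ratio of MD also tends to 2.

Three questions remain open.

- Can a strategyproof median mechanism on the circle have ratio bounded away from 2 for all odd $n$?
- Does the "only if" part of Theorem 4 hold for $n=3$?
- Which networks other than cacti admit a strategyproof mechanism that selects a Condorcet point whenever one exists?

## References

- N. Alon, M. Feldman, A. D. Procaccia and M. Tennenholtz (2009). Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049.
- J.-P. Benoît (2002). Strategic manipulation in voting games when lotteries and ties are permitted. *Journal of Economic Theory* 102.
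- D. Black (1948). On the rationale of group decision-making. *Journal of Political Economy* 56.
- Chan, Lin and Wang (2026). Result as reported in Rogowski and Dziubiński (2026), reference [CLW26].
- I. Farjoun (2025). Strategyproof facility location for five agents on a circle using PCD. arXiv:2510.17435.
- P. Hansen and J.-F. Thisse (1981). Outcomes of voting and planning: Condorcet, Weber and Rawls locations. *Journal of Public Economics* 16.
- P. Hansen, J.-F. Thisse and R. E. Wendell (1986). Equivalence of solutions to network location problems. *Mathematics of Operations Research* 11.
- M. Labbé (1985). Outcomes of voting and planning in single facility location problems. *European Journal of Operational Research* 20.
- P. Lederer (2025). Strategyproof randomized social choice for restricted sets of utility functions. arXiv:2508.16195.
- P. Lu, X. Sun, Y. Wang and Z. A. Zhu (2010). Asymptotically optimal strategy-proof mechanisms for two-facility games. *ACM Conference on Electronic Commerce*.
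- R. Meir (2019). Strategyproof facility location for three agents on a circle. *SAGT*. arXiv:1902.08070.
- H. Moulin (1980). On strategy-proofness and single peakedness. *Public Choice* 35.
- J.-C. Rochet (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16.
- K. Rogowski and M. Dziubiński (2025). Improved approximation ratio for strategyproof facility location on a cycle. arXiv:2505.12943.
- K. Rogowski and M. Dziubiński (2026). Search and verification for strategyproof facility location on metric graphs. arXiv:2611.05092.
- J. Schummer and R. V. Vohra (2002). Strategy-proof location on a network. *Journal of Economic Theory* 104.

## A Appendix

**Proof of Lemma 1.** A sufficiently short step of length $\varepsilon$ in a direction changes an agent's distance by $-\varepsilon$ if she supports that direction, and by $+\varepsilon$ otherwise. As $n$ is odd, the social cost strictly decreases if a majority supports the direction, and strictly increases if not. In the first case a majority also strictly prefers the new point. This proves (a).

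At a point with no agent and at most two directions, every agent supports some direction. One direction therefore has a majority, which proves (b).

A majority at $y$ supports no direction at $y$, and it supports a common direction at every other point. This proves (c). ∎

**Proof of Lemma 2.** Change the reports one at a time. At each step the agent who changes was truthful, so her expected cost does not decrease. All these agents have the same cost function, so the inequalities can be chained. ∎

**Proof of Lemma 3.** Since $X$ is not a cactus, it has a 2-connected block $B$ that is not a cycle. Let $C$ be a shortest cycle in $B$.

Shortest paths between points of $B$ stay in $B$. If $C$ were not isometric, some path in $B$ would meet $C$ only at its ends and be shorter than both arcs between them. Together with the shorter arc it would form a cycle shorter than $C$. So $C$ is isometric.

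Since $B$ is 2-connected and $B\ne C$, there is a path $R$ with distinct ends $r_0,r_1\in C$ whose interior avoids $C$. For $p\in R$ and $\theta\in C$, put $f_p(\theta)=d(p,\theta)-d(p,r_0)$. This function is piecewise linear with derivative $\pm1$.

Suppose the lemma fails for every interior point $p$ of $R$. For such $p$, every local minimum of $f_p$ is a vertex, since from any other point of $C$ a shortest path to $p$ starts along $C$. As $f_p(\theta)+f_p(\theta^*)$ is constant, every local maximum is the antipode of a vertex.

Thus the breakpoints of $f_p$ lie in a fixed finite set, and $f_p(r_0)=0$. This leaves only finitely many possible functions $f_p$. Since $f_p$ depends continuously on $p$, it is the same function throughout $R$, including its ends. But $f_{r_0}(r_1)=d(r_0,r_1)$ and $f_{r_1}(r_1)=-d(r_0,r_1)$, a contradiction. ∎

**A voting lemma.** The proof of Theorem 11 uses the following setting. There are three candidates $a,b,c$, and each agent has a *valuation* in $\mathbb R^3$, with coordinates in that order. Her *favorite* is the candidate of strictly highest value, if there is one. A *rule* $q$ maps profiles of valuations to probability vectors on the candidates. We write $e_y$ for the vector that selects $y$ surely.

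Consider two conditions. The first is the usual monotonicity condition for implementation with payments (cf. Rochet, 1987).

- **(M)** If one agent changes her valuation from $u$ to $u'$, and the outcome changes from $q$ to $q'$, then $(u'-u)\cdot(q'-q)\ge0$.
- **(U$_s$)** If at least $n-s$ agents have favorite $y$, the outcome is $e_y$.

**Lemma 13.** *For every $n\ge3$ there is a finite set $V\subset[0,1]^3$ such that no rule on $V^n$ satisfies (M) and (U$_1$).*

*Proof.* We first show that no rule on all of $(\mathbb R^3)^n$ satisfies both conditions. Given (M), we prove that (U$_s$) implies (U$_{s+1}$) for $1\le s\le n-2$. This suffices, because (U$_{n-1}$) cannot hold when two agents have different favorites.

By (M), a change from $u$ to $u'=tw+r$ with $t>0$ satisfies

$$w\cdot q'\ \ge\ w\cdot q-2\|r-u\|_\infty/t,\tag{6}$$

whatever the other valuations are.

Fix a profile $\mathbf v$ and a partition of the agents into $F$, $S$ and $\{j\}$, where $|S|=s$ and everyone in $F$ has the same favorite, say $a$. We must show that $q(\mathbf v)=e_a$.

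Assume first that $v_j(c)>v_j(a)>v_j(b)$. For small $\delta>0$, consider the auxiliary profile in which:

- the agents of $F$ have valuation $\delta(1,1,0)+\delta^2(1,0,0)$;
- the agents of $S$ have valuation $\delta^{-1}(0,2,1)$;
- agent $j$ has valuation $v_j$.

Let $\bar q$ be its outcome. Below, constants in $O(\cdot)$ depend only on $n$ and $\mathbf v$.

1. If the agents of $F$ had valuation $\delta^2(0,1,0)$, everyone but $j$ would have favorite $b$, and the outcome would be $e_b$. Move them one at a time to their auxiliary valuations, and apply (6) with $w=(1,1,0)$ and $t=\delta$. This gives $\bar q_c=O(\delta)$.

2. If instead $j$ had valuation $\delta(1,0,0)$, the outcome would be $e_a$ by (U$_s$). Applying (6) with $w=v_j$ and $t=1$ gives $v_j\cdot\bar q\ge v_j(a)-2\delta$. Since $v_j(b)<v_j(a)$, step 1 yields $\bar q_b=O(\delta)$. So $\bar q=e_a+O(\delta)$.

3. Let $\hat q$ be the outcome after the agents of $S$ return to their valuations in $\mathbf v$. Apply (6) to the reverse moves, with $w=(0,2,1)$ and $t=\delta^{-1}$. We obtain $w\cdot\hat q\le w\cdot\bar q+O(\delta)=O(\delta)$. So $\hat q=e_a+O(\delta)$.

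4. Return the agents $i\in F$ to their valuations $v_i$, one at a time. If the outcome before a step is $e_a+O(\delta)$, then (6) with $w=v_i$ and $t=1$ gives $v_i\cdot q'\ge v_i(a)-O(\delta)$. Since $a$ is her favorite, again $q'=e_a+O(\delta)$.

Letting $\delta\to0$ gives $q(\mathbf v)=e_a$. By symmetry, the same holds if $v_j(b)>v_j(a)>v_j(c)$.

Now let $v_j$ be arbitrary, and take any $r$ with $r(c)>r(a)>r(b)$. For large $t$, the valuations $v_j+tr$ and $v_j-tr$ are of the two kinds just treated, so both yield $e_a$. Applying (M) to each gives $r\cdot(e_a-q(\mathbf v))=0$. This holds for an open set of vectors $r$, so $q(\mathbf v)=e_a$. This completes the induction.

The space of all rules is a product of simplices, hence compact. Each instance of (M) or (U$_1$) is a closed condition on at most two profiles. So finitely many of these conditions are already inconsistent. Let $V$ be the set of valuations they involve. A common positive scaling and a common additive constant put $V$ inside $[0,1]^3$ without affecting either condition. ∎

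**Proof of Theorem 11.** Take $V$ from Lemma 13. For $0<\varepsilon<\frac1{10}$, build a network $X_\varepsilon$ with three *centers* $a,b,c$ and one *gadget* per agent. The gadget of agent $i$ has:

- for each center $y$, a hub $h_{i,y}$ joined to $y$ by an edge of length $1$;
- for each $u\in V$, a vertex $(i,u)$ joined to each hub $h_{i,y}$ by an edge of length $1-\varepsilon u(y)$;
- an edge of length $2\varepsilon$ between every two vertices $(i,u)$ and $(i,u')$.

The centers themselves belong to no gadget, and every path leaving a gadget passes through a center. We have $d((i,u),y)=2-\varepsilon u(y)$, and the direct path through $h_{i,y}$ is the only shortest one. Distinct centers are at distance at least $4-2\varepsilon$.

Let $\rho(z)$ be the distance from $z$ to the nearest center. For $w=(i,u)$ and any point $z$,

$$2-\varepsilon-\rho(z)\ \le\ d(w,z)\ \le\ 2+\rho(z),\tag{7}$$

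$$d(w,z)\ \ge\ 2-\varepsilon+\rho(z)\quad\text{if $z$ is outside gadget $i$.}\tag{8}$$

Suppose that every $X_\varepsilon$ has a strategyproof mechanism with the stated property. Say that an instance has *rank $m$ around the center $y$* if $m$ agents, called *active*, are at vertices $(i,u_i)$ of their own gadgets, and all other agents are at $y$. For $m\le2$ the outcome is $y$. Constants in $O(\cdot)$ now depend only on $n$.

*The facility is near a center.* Let $R_m$ be the largest expected value of $\rho$ over instances of rank $m$, so that $R_2=0$. For $m\ge3$, each active agent could report $y$. By strategyproofness and (7), her expected cost is at most $2+R_{m-1}$.

By (7) and (8), the distances from any point $z$ to three active agents sum to at least $6-3\varepsilon+\rho(z)$. Hence $R_m\le3R_{m-1}+3\varepsilon$, and so $R_n=O(\varepsilon)$.

*A lone dissenter is overruled.* We claim that in an instance of rank $m$ around $y$, the outcome is $y$ if all but at most one of the valuations $u_i$ have favorite $y$. We use induction on $m$, the case $m\le2$ being the hypothesis.

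For $m\ge3$, choose active agents $i,j$ with favorite $y$, and a third active agent $l$. By induction, each of them can obtain $y$ by reporting it. So each has expected cost at most her distance to $y$.

Since $i$ and $j$ both have favorite $y$, there is a unique shortest path $Q$ between them, and it passes through $y$. Their expected costs sum to at most $d(x_i,x_j)$, so the facility lies on $Q$ almost surely.

Every $z\in Q\setminus\{y\}$ is strictly farther from $x_l$ than $y$ is. Indeed, a path from $x_l$ to $z$ either passes through $y$, or passes through another center and has length at least $(2-\varepsilon)+(2-2\varepsilon)>2$. The bound on the cost of $l$ therefore forces the outcome $y$.

*Monotonicity.* Let $N_y$ be the open ball of radius $\frac12$ around the center $y$. For $\mathbf u\in V^n$, let $q^\varepsilon_y(\mathbf u)$ be the probability that the facility lies in $N_y$ when each agent $i$ reports $(i,u_i)$. By Markov's inequality, these three probabilities sum to $1-O(\varepsilon)$.

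Fix an agent $i$ and $u,u'\in V$, and set $D(z)=d((i,u),z)-d((i,u'),z)$. Then $|D|\le2\varepsilon$ everywhere. Shortest paths from these two vertices to points of $N_y$ pass through $h_{i,y}$, since a detour through another center is longer. Therefore $D=\varepsilon\,(u'(y)-u(y))$ on $N_y$.

Add the strategyproofness inequalities for the true locations $(i,u)$ and $(i,u')$. They show that the expectation of $D$ under the report $(i,u')$ is at least its expectation under the report $(i,u)$. Dividing by $\varepsilon$ gives

$$(u'-u)\cdot\big(q^\varepsilon(\mathbf u_{-i},u')-q^\varepsilon(\mathbf u_{-i},u)\big)\ \ge\ -O(\varepsilon).$$

Since $V^n$ is finite, $q^\varepsilon$ converges along some sequence $\varepsilon\to0$. The limit is a rule on $V^n$. It satisfies (M) by the last inequality, and (U$_1$) by the claim about a lone dissenter with $m=n$. This contradicts Lemma 13. ∎
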